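\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Bas}{\mathcal{B}}
\newcommand{\BasC}{\mathcal{C}}
\newcommand{\Nam}{\mathcal{N}}
\newcommand{\Cla}{\mathcal{K}}
\newcommand{\IPL}{\textsf{IPL}}
\newcommand{\EF}{\textsf{EF}}
\newcommand{\enc}[1]{[\![#1]\!]}
\newcommand{\opder}{\vdash_{O}}
\newcommand{\opq}{\mathrel{?-}}
\newcommand{\code}[1]{\ulcorner#1\urcorner}
\newcommand{\pr}[1]{\langle#1\rangle}
\newcommand{\pd}[1]{\mathsf{#1}}
\newcommand{\Def}{\mathsf{Def}}
\newcommand{\up}{{\uparrow}}
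\newcommand{\eps}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\title[Simulating Proof Systems by Bases]{Every Proof System for Intuitionistic
Propositional Logic is Simulated by a Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The strength of a tableau procedure or a satisfiability solver is measured by
the proof system that its runs form. Gheorghiu has proposed goal-directed
search as the counterpart of these tools for base-extension semantics, with
bases taken to be finite logic programs that may quantify over atoms. This
paper determines how strong such search can be. For every Cook--Reckhow proof
system for intuitionistic propositional logic, we construct a finite base that
supports exactly the intuitionistic theorems and from which search
polynomially simulates the given system. In particular, some base supporting
exactly these theorems has successful searches of polynomial size for all of
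them if and only if $\mathrm{NP}=\mathrm{PSPACE}$. We also prove two limits,
for bases without disjunctive goals. If a base supports exactly the
intuitionistic theorems and has its quantifiers only at the front of its
clauses, then it requires searches of exponential size. Among the bases that
support exactly the classical tautologies there is a strongest one, and it is
polynomially equivalent to extended Frege.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A solver that declares a formula valid leaves a trace, and the trace is a
proof. This is how tools for automated reasoning are compared: one identifies
the proof system formed by their traces, and asks how short its proofs can be.
Clause-learning satisfiability (SAT) solvers with restarts correspond in this
way to resolution~\cite{PD}. The DRAT certificates that current solvers emit
correspond to extended resolution~\cite{KRH}, and hence to the \emph{extended
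Frege} system \EF~\cite{CR}.

\emph{Proof-theoretic semantics} has recently acquired a solver of its own. In
Sandqvist's \emph{base-extension semantics} (B-eS) for intuitionistic
propositional logic (\IPL)~\cite{Sandqvist2015}, a formula gets its meaning from
a judgement $\Vdash_\Bas\varphi$ of \emph{support} in a \emph{base} $\Bas$ of
rules for atoms. Gheorghiu~\cite{Operational,Search} takes bases to be finite
logic programs, in which quantifiers range over atoms, and encodes each formula
$\varphi$ as a goal $\enc{\varphi}$. He proves that $\Bas$ supports $\varphi$
just when goal-directed search for $\enc\varphi$ from $\Bas$ succeeds. On this
ground he proposes logic programming as the analogue, for B-eS, of tableaux and
SAT solvers.

How strong a solver is it? The answer depends on the base. Two bases may
support the same formulae and differ greatly in the length of the searches
that establish them. The empty base supports exactly the theorems of \IPL, so
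the question is how much can be saved by moving to another base that supports
exactly the same formulae.

Our main result is that such a base can match any method whatever. For every
proof system $Q$ for \IPL, in the general sense of Cook and Reckhow~\cite{CR},
there is a finite base $\Bas_Q$ such that
\[
  \Vdash_{\Bas_Q}\varphi \qquad\text{iff}\qquad \varphi\in\IPL,
\]
and every $Q$-proof of $\varphi$ can be converted in polynomial time into a
successful search for $\enc\varphi$ from $\Bas_Q$ (Theorem~\ref{thm:main}). The
search rules and the encoding stay fixed. The system $Q$ may consist of the
runs of a decision procedure, or of proofs in a consistent set theory. Every
upper bound on proof size for \IPL{} is therefore attained, up to a polynomial,
by running the semantics at a suitable base.

One would expect otherwise. A base is a finite list of schematic clauses, and
finitely many schemata ordinarily buy very little: all Frege systems are
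polynomially equivalent, classically~\cite{CR} and intuitionistically~\cite{MK}.
Nor does the result follow from the Turing completeness of logic programming.
The base is not handed a code of $\varphi$ to compute with. It must solve the
goal $\enc\varphi$ itself, whose atoms it knows nothing about. Any clause that
draws conclusions about those atoms applies equally to the auxiliary atoms of
the computation, and it must do so without ever yielding a non-theorem. We
secure this by interpreting the base in a Kripke frame in which \emph{every}
world can describe its own algebra of propositions.

Two further results show what the construction depends on. Here and throughout,
bases contain no disjunctive goals. First, quantifiers must be allowed inside
clauses. If a base for \IPL{} has them only in front, as Sandqvist's rule
schemata do, then it requires searches of exponential size
(Corollary~\ref{cor:lower}). This applies in particular to the empty base.
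Second, the logic matters. If a base supports exactly the classical
tautologies, then \EF{} simulates search from it, and one such base attains
\EF{} (Theorem~\ref{thm:classical}). For classical logic, then, the analogy
with SAT solving holds in a precise form: the strongest base and the
certificates of SAT solvers are equivalent proof systems. All these results
concern the size of successful searches, not the cost of finding them.

The closest precedent for the main theorem is due to Kraj\'{\i}\v{c}ek and
Pudl\'ak~\cite{KP}. They show that each classical proof system is simulated by
\EF{} with infinitely many additional axioms, which express the soundness of
the system. We borrow the idea of such a reflection principle, and compress it
into a single clause. That intuitionistic propositional quantifiers can encode
predicate logic goes back to L\"ob~\cite{Lob}, and Kremer~\cite{Kremer} showed
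that over Kripke frames they encode full second-order logic. Pistone and
Tranchini~\cite{PT} proved undecidability when quantifiers are instantiated
only at atoms. Those results do not concern proof size, and in each the goal is
designed for the reduction, whereas here it is prescribed.

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:lp} recalls search and its relation to support.
Section~\ref{sec:systems} treats a base as a proof system and shows how a search
can name the subformulae of its goal. Section~\ref{sec:main} constructs $\Bas_Q$
and proves the main theorem. Section~\ref{sec:limits} proves the two limits.

\section{Logic Programming and Support}
\label{sec:lp}

We use the neutral fragment of the second-order hereditary Harrop language
of~\cite{Operational}. Its formulae serve both as clauses and as goals. It
contains the atomic rules of every level and the encodings of all formulae, and
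it omits the disjunctive goals of the full language.

\begin{definition}[Base]
Fix atoms $p_0,p_1,\ldots$ and a separate infinite supply of variables. With $A$
ranging over atoms and variables, the \emph{neutral formulae} are given by
\[
  N \;::=\; A \;\mid\; N\supset A \;\mid\; N\cap N \;\mid\; \forall X\,N.
\]
We identify formulae that differ only in their bound variables. A \emph{base},
or \emph{program}, is a finite set $P$ of closed neutral formulae. Its
\emph{elaboration} $[P]$ is the closure of $P$ under passing from $N_1\cap N_2$
to either $N_i$, and from $\forall X\,N$ to $N[a/X]$ for an atom $a$.
\end{definition}

\begin{definition}[Search]
A \emph{search} for the query $P\opq G$ is a finite tree of queries, with that
query at its root, in which each node is reduced to its children by one of the
following rules.
\begin{itemize}
\item \textsc{Fact}: $P\opq a$ has no children, where $a\in[P]$.
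\item \textsc{Backchain}: $P\opq a$ reduces to $P\opq G$, where
  $G\supset a\in[P]$.
\item \textsc{And}: $P\opq G_1\cap G_2$ reduces to $P\opq G_1$ and $P\opq G_2$.
\item \textsc{Augment}: $P\opq N\supset a$ reduces to $P,N\opq a$.
\item \textsc{Generic}: $P\opq\forall X\,G$ reduces to $P\opq G[a/X]$, where the
  atom $a$, called the \emph{eigenatom}, occurs in neither $P$ nor $G$.
\end{itemize}
The \emph{size} of a search is its number of nodes. We write $P\opder G$ if
$P\opq G$ has a search.
\end{definition}

Thus ``search'' always means a successful one, a uniform proof in the sense of
Miller et al.~\cite{MNPS}. We need the following properties
from~\cite[Sections 2 and 4]{Operational} and~\cite{Search}.

\begin{lemma}[Structural properties]
\label{lem:struct}
\leavevmode
\begin{itemize}
\item \emph{Renaming.} Let $\sigma$ substitute atoms for finitely many atoms,
  and let $[P\sigma]\subseteq[P']$. A search for $P\opq G$ can be converted in
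  polynomial time into a search for $P'\opq G\sigma$ of the same size. When
  $\sigma$ is the identity we call this \emph{Monotonicity}.
\item \emph{Inversion.} If $P\opder N\supset a$, then $P,N\opder a$. If
  $P\opder G_1\cap G_2$, then $P\opder G_1$ and $P\opder G_2$. If
  $P\opder\forall X\,G$, then $P\opder G[a/X]$ for all atoms $a$.
\item \emph{Identity.} If $N\in[P]$, then $P\opq N$ has a search of size at most
  $2|N|$.
\item \emph{Cut.} If $P\opder N$ and $P,N\opder G$, then $P\opder G$.
\end{itemize}
\end{lemma}

The bounds can be read off the proofs. For Renaming, replace the eigenatoms by
distinct new atoms, apply $\sigma$, and change the program at each node; the
rules \textsc{Fact} and \textsc{Backchain} consult only its elaboration. For
Identity, an implication costs one \textsc{Augment} and one \textsc{Backchain},
and each other constructor costs one step. We use Cut only where size is
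irrelevant.

Formulae of \IPL{} are built from atoms by $\bot,\land,\lor,\to$, and
$\neg\varphi$ abbreviates $\varphi\to\bot$. Support is defined by Sandqvist's
clauses, with $\BasC$ ranging over the finite second-order hereditary Harrop
programs that extend $\Bas$:
\[
\begin{array}{lcl}
\Vdash_\Bas a &\text{iff}& \Bas\opder a,\\
\Vdash_\Bas \bot &\text{iff}& \Vdash_\Bas a \text{ for all atoms } a,\\
\Vdash_\Bas \alpha\land\beta &\text{iff}& \Vdash_\Bas\alpha \text{ and }
  \Vdash_\Bas\beta,\\
\Vdash_\Bas \alpha\to\beta &\text{iff}& \text{every $\BasC$ supporting $\alpha$
  supports $\beta$},\\
\Vdash_\Bas \alpha\lor\beta &\text{iff}& \text{for all atoms $a$, every $\BasC$
  supporting}\\
 && \text{both $\alpha\to a$ and $\beta\to a$ supports $a$}.
\end{array}
\]

\begin{definition}[Encoding]
The goal $\enc\varphi$ is defined by $\enc a=a$, $\enc\bot=\forall X\,X$,
$\enc{\alpha\land\beta}=\enc\alpha\cap\enc\beta$, and
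\begin{align*}
\enc{\alpha\to\beta}&=\forall X\bigl((\enc\alpha\cap(\enc\beta\supset X))\supset X\bigr),\\
\enc{\alpha\lor\beta}&=\forall X\bigl(((\enc\alpha\supset X)\cap(\enc\beta\supset X))\supset X\bigr).
\end{align*}
\end{definition}

\begin{theorem}[Gheorghiu~\cite{Operational,Search}]
\label{thm:source}
For all $\Bas$ and $\varphi$, we have $\Vdash_\Bas\varphi$ iff
$\Bas\opder\enc\varphi$. Moreover, $\emptyset\opder\enc\varphi$ iff
$\varphi\in\IPL$.
\end{theorem}

We use support only through this theorem. By Monotonicity, every base supports
all theorems of \IPL.

\section{Proof Systems}
\label{sec:systems}

\begin{definition}[Proof system~\cite{CR}]
A \emph{proof system} for a set $L$ of formulae is a polynomial-time function
$Q$ from binary strings onto $L$. If $Q(\pi)=\varphi$, then $\pi$ is a
\emph{$Q$-proof} of $\varphi$. A system $Q'$ \emph{p-simulates} $Q$ if $Q$-proofs
can be converted in polynomial time into $Q'$-proofs of the same formulae. Two
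systems are \emph{p-equivalent} if each p-simulates the other.
\end{definition}

For example, the accepting runs of any decision procedure for $L$ form a proof
system. A \emph{Frege} system is a Hilbert calculus with finitely many
schemata. We fix a standard one for \IPL{} with modus ponens as its only rule,
and add Peirce's law to obtain one for classical logic. The system \EF{}
extends the latter with \emph{extension axioms} $(q\to\psi)\land(\psi\to q)$,
where the atom $q$ does not occur in $\psi$, in earlier lines, or in the
conclusion.

Each formula in a search for $\Bas\opq\enc\varphi$ results from a subformula of
$\Bas$ or of $\enc\varphi$ by putting atoms for variables. For fixed $\Bas$, a
search of size $n$ can therefore be written, after renaming atoms, with
polynomially many symbols in $n$ and $|\varphi|$, and it can be checked in
polynomial time. So \emph{search from $\Bas$} is a proof system for the set of
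formulae that $\Bas$ supports. As usual, ill-formed strings count as proofs of
$p_0\to p_0$.

\begin{definition}[Intuitionistic and classical bases]
A base is \emph{intuitionistic} if it supports exactly the theorems of \IPL, and
\emph{classical} if it supports exactly the classical tautologies.
\end{definition}

Both notions refer to the one support relation above. In particular, we do not
restrict extensions to Horn clauses, which is Sandqvist's route to classical
logic~\cite{Sandqvist2009}.

Since quantifiers are instantiated only at atoms, a base can act on a compound
formula only after an atom has been made to stand for it. Sandqvist's
completeness proof~\cite{Sandqvist2015} supplies the rules that make $W$ stand
for a compound:
\begin{align*}
\Def_\land(X,Y,W)&=((X\cap Y)\supset W)\cap(W\supset X)\cap(W\supset Y),\\
\Def_\to(X,Y,W)&=((X\supset Y)\supset W)\cap((W\cap X)\supset Y),\\
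\Def_\lor(X,Y,W)&=(X\supset W)\cap(Y\supset W)\\
 &\qquad\cap\forall Z\bigl((W\cap(X\supset Z)\cap(Y\supset Z))\supset Z\bigr),\\
\Def_\bot(W)&=\forall Z\,(W\supset Z).
\end{align*}
He builds a separate base for each formula. We let one base introduce these
rules during the search.

\begin{definition}[Naming base]
The base $\Nam$ consists of the \emph{naming clauses}
\begin{gather*}
\forall X\,\forall Y\,\forall Z\,
 \bigl((\forall W(\Def_\circ(X,Y,W)\supset Z))\supset Z\bigr)
 \qquad(\circ\in\{\land,\lor,\to\}),\\
\forall Z\,\bigl((\forall W(\Def_\bot(W)\supset Z))\supset Z\bigr),
\end{gather*}
and the \emph{lemma clause} $\forall X\,\forall Z\,((X\cap(X\supset Z))\supset Z)$.
\end{definition}

\begin{example}
\label{ex:name}
Let $P\supseteq\Nam$. A naming clause adds a definition to the program and
returns to the same atomic goal:
\[
\begin{array}{ll}
P\opq c & \\
P\opq \forall W(\Def_\circ(a,b,W)\supset c) & \text{by \textsc{Backchain}},\\
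P\opq \Def_\circ(a,b,d)\supset c & \text{by \textsc{Generic}, $d$ fresh},\\
P,\Def_\circ(a,b,d)\opq c & \text{by \textsc{Augment}}.
\end{array}
\]
Likewise the lemma clause reduces $P\opq c$ to $P\opq a$ and $P,a\opq c$ in
three steps. We call this \emph{storing} $a$.
\end{example}

Given $\Bas$ and $\varphi$, choose distinct atoms $\psi^\flat$, occurring in
neither, for the non-atomic subformulae $\psi$ of $\varphi$, including $\bot$.
Put $a^\flat=a$ for atoms. Let $\Delta_\varphi$ consist of
$\Def_\circ(\alpha^\flat,\beta^\flat,(\alpha\circ\beta)^\flat)$ for each
subformula $\alpha\circ\beta$, and of $\Def_\bot(\bot^\flat)$ if $\bot$ occurs.

\begin{lemma}[Naming]
\label{lem:naming}
Let $\Bas\supseteq\Nam$. A search for $\Bas,\Delta_\varphi\opq\varphi^\flat$ can
be converted in polynomial time into a search for $\Bas\opq\enc\varphi$.
Conversely, if $\Bas\opder\enc\varphi$, then
$\Bas,\Delta_\varphi\opder\varphi^\flat$.
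\end{lemma}

\begin{proof}
For subformulae $\psi$ and programs $P\supseteq\Bas\cup\Delta_\varphi$, we
construct two searches by simultaneous recursion:
\begin{align*}
I(\psi)&\quad\text{for } P\opq\psi^\flat,\text{ assuming }\enc\psi\in[P];\\
J(\psi)&\quad\text{for } P\opq\enc\psi,\text{ assuming }\psi^\flat\in[P].
\end{align*}
The steps \textsc{And}, \textsc{Augment} and \textsc{Generic} are forced by the
goal, so we specify only what is done at atomic goals.

If $\psi$ is an atom or $\bot$, then $I(\psi)$ is \textsc{Fact}. For
$\psi=\alpha\land\beta$, backchain on
$(\alpha^\flat\cap\beta^\flat)\supset\psi^\flat$ and use $I(\alpha)$ and
$I(\beta)$. For $\psi=\alpha\lor\beta$, backchain on the instance of $\enc\psi$
at $\psi^\flat$. In the first branch backchain on
$\alpha^\flat\supset\psi^\flat$ and use $I(\alpha)$; the second is symmetric. For
$\psi=\alpha\to\beta$, backchain on
$(\alpha^\flat\supset\beta^\flat)\supset\psi^\flat$, which adds $\alpha^\flat$ to
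the program and leaves the goal $\beta^\flat$. Then backchain on the instance of
$\enc\psi$ at $\beta^\flat$, and use $J(\alpha)$ and $I(\beta)$.

For $J(\psi)$, write $\psi$ as a conjunction of one or more formulae $\chi$ that
are not conjunctions. The goal splits into the goals $\enc\chi$, and each
$\chi^\flat$ can be reduced to $\psi^\flat$ by at most $|\psi|$ backchaining
steps. This settles the case that $\chi$ is an atom. Otherwise the forced steps
lead to a goal $c$, where $c$ is an eigenatom.
\begin{itemize}
\item If $\chi=\bot$, backchain on $\bot^\flat\supset c$.
\item If $\chi=\alpha\lor\beta$, backchain on
 $(\chi^\flat\cap(\alpha^\flat\supset c)\cap(\beta^\flat\supset c))\supset c$.
 In the branch that assumes $\alpha^\flat$, backchain on $\enc\alpha\supset c$
 and use $J(\alpha)$. Treat $\beta$ likewise.
\item If $\chi=\alpha\to\beta$, store $\beta^\flat$, proving it by backchaining
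 on $(\chi^\flat\cap\alpha^\flat)\supset\beta^\flat$ and using $I(\alpha)$. Then
 backchain on $\enc\beta\supset c$ and use $J(\beta)$.
\end{itemize}
Each occurrence of a subformula is treated once, at a cost of $O(|\varphi|)$
steps. So $J(\varphi)$ has size $O(|\varphi|^2)$.

Take $J(\varphi)$ over $\Bas,\Delta_\varphi,\varphi^\flat$. It begins with forced
steps, which do not consult the program and which end in at most $|\varphi|$
atomic goals. Perform these steps over $\Bas$ alone. At each of the atomic
goals, introduce $\Delta_\varphi$ as in Example~\ref{ex:name}, smaller
subformulae first. Then store $\varphi^\flat$, using the given search and
Monotonicity, and resume $J(\varphi)$. This proves the first claim. The second
follows from $I(\varphi)$, Monotonicity and Cut.
\end{proof}

\section{Soundness and Simulation}
\label{sec:main}

We shall add one clause to $\Nam$. It will let a search prove $\varphi^\flat$ by
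checking a $Q$-proof of $\varphi$. To show that nothing false is supported as a
result, we need a structure in which the clause holds, and we begin with that
structure.

Let the \emph{terms} be generated from a constant $0$ by a binary pairing
$\pr{s,t}$. Let $T$ be the tree of finite sequences of terms under the prefix
order, with root $\eps$. Let
\[
  F=T\times T\times T
\]
with the coordinatewise order. We call its elements \emph{worlds} and write $r$
for its root. Let $H$ be the Heyting algebra of all upsets of $F$. Every cone
$\up w=\{u:u\geq w\}$ is isomorphic to $F$.

Assign upsets to the atoms and variables. Read $\supset$ and $\cap$ by the Kripke
clauses for implication and conjunction, and let $w\models\forall X\,N$ mean
that $w\models N$ for every value of $X$ in $H$. Whether $w\models N$ depends
only on the cone $\up w$ and the restriction of the assignment to it. A formula
is \emph{valid in $F$} if it holds at every world under every assignment.

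\begin{lemma}[Soundness]
\label{lem:sound}
A base whose members are valid in $F$ is intuitionistic. The members of $\Nam$
are valid in $F$.
\end{lemma}

\begin{proof}
By induction on searches, if $P\opder G$ then, under any assignment, each world
satisfying $P$ satisfies $G$. At \textsc{Generic} one varies the value of the
eigenatom. By induction on $\varphi$, the formulae $\enc\varphi$ and $\varphi$
hold at the same worlds: to pass from the former to the latter, give $X$ the
value of $\bot$, of $\beta$, or of $\alpha\lor\beta$, according as $\varphi$ is
$\bot$, $\alpha\to\beta$, or $\alpha\lor\beta$. So a valid base supports only
formulae valid in $F$.

A non-theorem of \IPL{} fails in some finite rooted poset $K$. Map $\eps$ to the
root of $K$ and, whenever $s\in T$ is mapped to $k$, map the infinitely many
children of $s$ onto $\up k$. This is a bounded morphism from $T$ onto $K$.
Composing it with a projection $F\to T$ shows that the formula fails in $F$.

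For the second claim, $\Def_\circ(X,Y,W)$ holds at $r$ exactly when $W=X\circ Y$
in $H$, and $\Def_\bot(W)$ holds at $r$ exactly when $W=\emptyset$. Giving $W$
this value verifies each naming clause. The lemma clause is modus ponens.
\end{proof}

The purpose of the three factors is to make $H$ expressive. Call a relation on
$H$ \emph{definable} if it is first-order definable, with parameters, in the
poset $(H,\subseteq)$. The Heyting operations are definable. We identify a world
$u$ with the upset $\up u$, and a term $t$ with the world $((t),\eps,\eps)$,
where $(t)$ is a sequence of length one. The next lemma is a coding argument in
the spirit of Kremer~\cite{Kremer}.

\begin{lemma}[Coding]
\label{lem:coding}
\leavevmode
\begin{enumerate}
\item[(a)] Every relation of finite arity on terms is definable.
\item[(b)] There is a definable function taking $E\in H$ and a term $t$ to an
 element $E[t]\in H$, such that every family $(X_t)_t$ of elements of $H$ indexed
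 by the terms has the form $(E[t])_t$ for some $E\in H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F$ is well-founded, an upset has the form $\up u$ iff there is a greatest
upset properly contained in it. So the set of worlds is definable, as are their
order and the relation $u\in X$. With a parameter we can therefore define, as a
set of worlds, any upset or its complement. We can also define any antichain,
since it is the set of minimal worlds of the upset it generates.

The $k$-th \emph{axis} is the set of worlds whose coordinates other than the
$k$-th are $\eps$. It is the complement of an upset. Two worlds have the same
$k$-th coordinate iff they lie above the same members of that axis, so this
relation $\sim_k$ is definable. The worlds $((t),(t),(t))$ form an antichain $D$.
The $k$-th coordinate of $u$ is $(t)$ iff some $d\in D$ has $d\sim_1t$ and
$d\sim_ku$. So this relation between $u$ and $t$ is definable too.

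(a) A ternary relation $R$ on terms is now definable from the antichain
\[
  \{((s),(t),(t')):(s,t,t')\in R\}.
\]
This covers sets of terms and the graph of pairing. A relation of any arity is
coded by a set of terms through iterated pairing.

(b) Fix a surjection $s\mapsto u_s=(u_s^1,u_s^2,u_s^3)$ from the terms onto $F$.
The sets
\[
 \{((s),u_s^2,u_s^3):s\text{ a term}\}
 \quad\text{and}\quad
 \{(u_s^1,(s),\eps):s\text{ a term}\}
\]
are antichains. A world equals $u_s$ iff it shares its last two coordinates with
the member of the first set whose first coordinate is $(s)$, and shares its
first coordinate with the member of the second set whose second coordinate is
$(s)$. So $s\mapsto u_s$ is definable. Hence so is
\[
 E[t]=\text{the upset generated by }\{u_s:((t),(s),\eps)\in E\}.
\]
Given $(X_t)_t$, let $E$ be generated by the worlds $((t),(s),\eps)$ with
$u_s\in X_t$. Distinct worlds of this shape are incomparable, so $E$ contains no
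others of this shape. Thus $E[t]=X_t$ for all $t$.
\end{proof}

Definable relations can be expressed in the programming language by using a
distinguished variable in place of falsum, a familiar device from translations
such as Friedman's~\cite{Friedman}.

\begin{lemma}[Expression]
\label{lem:express}
For each definable relation $R$ there are a neutral formula
$N_R(\vec X,O,\vec K)$, containing no atoms, and values for $\vec K$ such that,
when $O$ has the value $F\setminus\{r\}$,
\[
  r\models N_R(\vec X,O,\vec K)\qquad\text{iff}\qquad R(\vec X).
\]
\end{lemma}

\begin{proof}
Write a definition of $R$ using $\subseteq$, negation, conjunction and
$\forall$, with variables $\vec K$ for its parameters. Translate $X\subseteq Y$
by $X\supset Y$, negation by $(\cdot)\supset O$, conjunction by $\cap$, and
$\forall$ by itself. The result is neutral. Since $O$ holds everywhere except at
$r$, we have $r\models N\supset O$ iff $r\not\models N$. The claim follows by
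induction.
\end{proof}

We turn to the computation. Fix distinct terms $c_\land,c_\lor,c_\to$ other than
$0$, and code formulae injectively by terms:
\begin{gather*}
\code\bot=0,\qquad \code{p_0}=\pr{0,0},\qquad \code{p_{i+1}}=\pr{0,\code{p_i}},\\
\code{\alpha\circ\beta}=\pr{c_\circ,\pr{\code\alpha,\code\beta}}.
\end{gather*}
Let $\varphi^\ast$ result from $\varphi$ by renaming its atoms, in order of first
occurrence, to $p_0,p_1,\ldots$. Then $\code{\varphi^\ast}$ has length
$O(|\varphi|^2)$. From now on, fix a proof system $Q$ for \IPL. The following is
the standard simulation of a machine by Horn clauses~\cite{Tarnlund}.

\begin{lemma}[Checking]
\label{lem:check}
There is a finite set $\Pi$ of first-order definite Horn clauses over $0$ and
pairing, with a unary predicate $\pd{Thm}$, such that:
\begin{enumerate}
\item[(a)] in the least Herbrand model of $\Pi$, the predicate $\pd{Thm}$ holds
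 only of codes of theorems of \IPL;
\item[(b)] from a $Q$-proof of $\varphi$ one can compute in polynomial time a
 sequence of ground instances of clauses of $\Pi$ that derives
 $\pd{Thm}(\code{\varphi^\ast})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine that on input $\pi$ writes
$\code{Q(\pi)^\ast}$ in postfix notation, using $\mathtt z$ for $0$ and
$\mathtt p$ for pairing, followed by $\#$. It halts in polynomial time, at the
start of this word. Represent its states and symbols by fixed distinct terms,
and lists by nested pairs ending in $0$. The clauses
\[
 \pd{In}(0),\qquad \pd{In}(y)\Rightarrow\pd{In}(\pr{b,y}),\qquad
 \pd{In}(y)\Rightarrow\pd{Conf}(q_{\mathrm{start}},0,y),
\]
where $b$ is either input symbol, generate the initial configurations. A
transition from state $q$ to state $q'$ that overwrites $a$ by $b$ contributes
one of
\begin{align*}
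 \pd{Conf}(q,x,\pr{a,y})&\Rightarrow\pd{Conf}(q',\pr{b,x},y),\\
 \pd{Conf}(q,\pr{z,x},\pr{a,y})&\Rightarrow\pd{Conf}(q',x,\pr{z,\pr{b,y}}),
\end{align*}
according as it moves right or left. Two further clauses replace an empty half
of the tape by a single blank. The output is parsed with a stack:
\begin{align*}
 \pd{Conf}(q_{\mathrm{halt}},x,y)&\Rightarrow\pd{Read}(y,0),\\
 \pd{Read}(\pr{\mathtt z,y},z)&\Rightarrow\pd{Read}(y,\pr{0,z}),\\
 \pd{Read}(\pr{\mathtt p,y},\pr{x',\pr{x,z}})&\Rightarrow\pd{Read}(y,\pr{\pr{x,x'},z}),\\
 \pd{Read}(\pr{\#,y},\pr{x,0})&\Rightarrow\pd{Thm}(x).
\end{align*}
So $\pd{Thm}$ holds exactly of the terms $\code{Q(\pi)^\ast}$. Following the run
on $\pi$ gives a derivation with polynomially many steps, on terms of polynomial
length.
\end{proof}

Next we connect codes with propositions. Call $E\in H$ a \emph{valuation} if
$E[\code\bot]=\emptyset$ and
$E[\code{\alpha\circ\beta}]=E[\code\alpha]\circ E[\code\beta]$ for all $\alpha$,
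$\beta$ and $\circ$. Consider the following relations on $H$.
\begin{itemize}
\item $\pd{Term}(x)$, $\pd{Zero}(x)$ and $\pd{Pair}(x,y,z)$ say respectively that
 $x$ is a term, that $x$ is the term $0$, and that $x,y$ are terms with
 $z=\pr{x,y}$.
\item Each predicate of $\Pi$ denotes its relation in the least Herbrand model.
\item $\pd{Val}(E,x,X)$ says that $E$ is a valuation, $x$ is the code of a
 formula, and $E[x]=X$.
\item $\pd{Push}(X,E,E')$ says that $E'$ is a valuation with $E'[\code{p_0}]=X$
 and $E'[\code{p_{i+1}}]=E[\code{p_i}]$ for all $i$.
\end{itemize}
All are definable, by Lemma~\ref{lem:coding}. Choose neutral formulae expressing
them as in Lemma~\ref{lem:express}, with one common list $\vec K$. We use the
name of each relation also for its formula, leaving $O$ and $\vec K$ implicit.
The formulae $\Def_\circ$ and $\Def_\bot$ already express the Heyting operations
at $r$, and the formula $X$ expresses that $X=F$.

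\begin{definition}[Rules]
\label{def:rules}
The \emph{rules} for $Q$ are the clauses of $\Pi$ together with:
\begin{align}
 &\Rightarrow\exists z\,(\pd{Zero}(z),\pd{Term}(z))\label{r:zero}\\
 \pd{Term}(x),\pd{Term}(y)&\Rightarrow\exists z\,(\pd{Pair}(x,y,z),\pd{Term}(z))\label{r:pair}\\
 &\Rightarrow\exists E'\,\pd{Push}(X,E,E')\label{r:push}\\
 \pd{Push}(X,E,E')&\Rightarrow\pd{Val}(E',\pr{0,0},X)\label{r:head}\\
 \pd{Push}(X,E,E'),\pd{Val}(E,\pr{0,x},Y)&\Rightarrow\pd{Val}(E',\pr{0,\pr{0,x}},Y)\label{r:tail}\\
 \pd{Push}(X,E,E'),\Def_\bot(W)&\Rightarrow\pd{Val}(E',0,W)\label{r:bot}\\
 \pd{Val}(E,x,X),\pd{Val}(E,y,Y),\quad&\notag\\
 \Def_\circ(X,Y,W)&\Rightarrow\pd{Val}(E,\pr{c_\circ,\pr{x,y}},W)\label{r:conn}\\
 \pd{Thm}(x),\pd{Val}(E,x,X)&\Rightarrow X.\label{r:refl}
\end{align}
The term notation is an abbreviation. To remove it, replace each subterm that is
not a variable by a new variable, and add the corresponding premiss $\pd{Zero}$
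or $\pd{Pair}$. Also add the premiss $\pd{Term}(x)$ for each free variable $x$
that stands for a term.
\end{definition}

Every rule is true in $H$, for all values of its free variables. For the clauses
of $\Pi$ and for \eqref{r:zero} and \eqref{r:pair} this is immediate.
Rule~\eqref{r:push} holds by Lemma~\ref{lem:coding}(b).
Rules~\eqref{r:head}--\eqref{r:conn} hold by the definitions, since a code of
the form $\pr{0,x}$ is the code of an atom. Rule~\eqref{r:refl} holds by
Lemma~\ref{lem:check}(a), since a theorem of \IPL{} takes the top value in every
Heyting algebra.

\begin{definition}[Reflection clause]
To a rule $\alpha_1,\ldots,\alpha_m\Rightarrow\exists\vec Y(\beta_1,\ldots,\beta_l)$
whose free variables, other than $O$ and $\vec K$, are $\vec X$, assign the
neutral formula
\[
 \forall\vec X\Bigl(\bigl(\alpha_1\cap\cdots\cap\alpha_m\cap
 \forall\vec Y((\beta_1\cap\cdots\cap\beta_l)\supset O)\bigr)\supset O\Bigr).
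\]
Here $m$ may be $0$ and $\vec Y$ may be empty. Let $\pd{Ax}(O,\vec K)$ be the
conjunction of these formulae over all the rules for $Q$. The \emph{reflection
clause} is
\[
 R_Q=\forall Z\Bigl(\bigl(\forall O\,\forall\vec K\,
 ((\pd{Ax}(O,\vec K)\cap(Z\supset O))\supset O)\bigr)\supset Z\Bigr),
\]
and $\Bas_Q=\Nam\cup\{R_Q\}$.
\end{definition}

Procedurally, $R_Q$ says that to prove an atom one may open a workspace of fresh
atoms, assume the rules there, and derive the atom from them. Semantically, it
says that such a workspace exists at every world. It has to exist at every
world because the clause remains available throughout a search, under any
hypotheses and inside any workspace already opened.

\begin{theorem}[Soundness and Simulation]
\label{thm:main}
For every proof system $Q$ for \IPL, the finite base $\Bas_Q$ supports exactly
the theorems of \IPL, and search from $\Bas_Q$ p-simulates $Q$.
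\end{theorem}

\begin{proof}
\emph{Soundness.} By Lemma~\ref{lem:sound} it suffices to show that $R_Q$ is
valid in $F$. Give $O$ and $\vec K$ the values fixed in
Lemma~\ref{lem:express}. The formula assigned to a rule then holds at $r$ iff no
values of $\vec X$ satisfy the premisses while every choice of $\vec Y$ fails the
conclusion. This says that the rule is true in $H$. Hence
$r\models\pd{Ax}(O,\vec K)$.

Now let $Z\in H$ and $w\notin Z$. Transport the values of $O$ and $\vec K$ along
an isomorphism $F\to\up w$; their images are upsets of $F$. With these values,
$w\models\pd{Ax}(O,\vec K)$ and $O=\up w\setminus\{w\}$. So $w\models Z\supset O$
and $w\not\models O$. Thus the antecedent in $R_Q$ fails at every world outside
$Z$, and $R_Q$ is valid.

\emph{Simulation.} Let $\pi$ be a $Q$-proof of $\varphi$. By
Lemma~\ref{lem:naming} it suffices to construct a search for
$\Bas_Q,\Delta_\varphi\opq\varphi^\flat$ in polynomial time. Backchain on the
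instance of $R_Q$ at $\varphi^\flat$. After \textsc{Generic} and
\textsc{Augment} we reach
\[
 \Bas_Q,\ \Delta_\varphi,\ \pd{Ax}(o,\vec k)\cap(\varphi^\flat\supset o)\ \opq\ o,
\]
with fresh atoms $o$ and $\vec k$. From now on these atoms replace $O$ and
$\vec K$.

Suppose that the current query is $P\opq o$, and that the premisses of some rule,
instantiated at atoms, belong to $[P]$. We can then \emph{fire} the rule.
Backchain on its clause, close the premisses by Identity, and apply
\textsc{Generic} and \textsc{Augment} to the remaining conjunct. One query is
left open. Its goal is again $o$, and its elaborated program contains the
conclusions of the rule, with fresh atoms for $\vec Y$. The number of steps used
is bounded by a constant depending only on $\Bas_Q$. We fire rules in four
stages.

Let $a_0,\ldots,a_{n-1}$ be the atoms of $\varphi$ in order of first occurrence.
If there are none, take $n=1$ and any $a_0$. For a subformula $\psi$ of
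$\varphi$, write $\psi'$ for the result of replacing each $a_i$ by $p_i$, so that
$\varphi'=\varphi^\ast$. Compute the derivation of Lemma~\ref{lem:check}(b). Let
$S$ be the set of all subterms of the terms in that derivation and of
$\code{p_{n-1}}$. It has polynomial size, and it contains every $\code{\psi'}$.

\emph{Stage 1: terms.} Fire \eqref{r:zero} once, and then \eqref{r:pair} once for
each pair in $S$, subterms first. This gives one atom $\hat t$ for each $t\in S$,
together with $\pd{Term}(\hat t)$ and the formula $\pd{Zero}$ or $\pd{Pair}$ that
describes it. All later premisses that arise from term notation are among these
formulae.

\emph{Stage 2: checking.} Fire the clauses of $\Pi$ in the order of the
derivation, using $\hat t$ for each term $t$. This yields $\pd{Thm}(\hat t)$ for
$t=\code{\varphi'}$. We omit the hats below.

\emph{Stage 3: atoms.} Put $e_n=o$. For $i=n-1,\ldots,0$, fire \eqref{r:push} to
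obtain an atom $e_i$ with $\pd{Push}(a_i,e_{i+1},e_i)$. Then fire \eqref{r:head}
and \eqref{r:tail} to obtain $\pd{Val}(e_i,\code{p_j},a_{i+j})$ for all $j<n-i$.
After $O(n^2)$ firings we have $\pd{Val}(e_0,\code{p_j},a_j)$ for all $j<n$.

\emph{Stage 4: compounds.} Fire \eqref{r:bot} and \eqref{r:conn} to obtain
$\pd{Val}(e_0,\code{\psi'},\psi^\flat)$ for every subformula $\psi$, smaller ones
first. The premisses $\Def_\bot$ and $\Def_\circ$ belong to $\Delta_\varphi$.

Finally fire \eqref{r:refl}, which adds $\varphi^\flat$ to the program. Backchain
on $\varphi^\flat\supset o$ and close the search by \textsc{Fact}. There were
polynomially many firings, and the whole construction takes polynomial time.
\end{proof}

The basic questions about proof size for \IPL{} thereby become questions about
bases.

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(a)] Some intuitionistic base has searches of polynomial size for all
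 theorems of \IPL{} iff $\mathrm{NP}=\mathrm{PSPACE}$.
\item[(b)] Search from some intuitionistic base p-simulates search from every
 other iff some proof system for \IPL{} p-simulates every other.
\item[(c)] If ZFC is consistent, then search from a single intuitionistic base
 p-simulates every proof system for \IPL{} whose soundness is provable in ZFC.
\end{enumerate}
\end{corollary}

\begin{proof}
Search from an intuitionistic base is a proof system for \IPL, and by
Theorem~\ref{thm:main} every proof system for \IPL{} is p-simulated by one of
this form. This gives (b). It also gives (a), because a non-empty set has a
polynomially bounded proof system iff it is in NP~\cite{CR}, and \IPL{} is
PSPACE-complete~\cite{Statman}.

For (c), let a $Q$-proof of $\varphi$ be a ZFC-proof of the statement
``$\varphi\in\IPL$''. Each theorem has such a proof. Each non-theorem has a
finite countermodel, which ZFC can verify, so by consistency it has no such
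proof. Thus $Q$ is a proof system for \IPL. If ZFC proves that all outputs of the
machine for $Q'$ are in \IPL, then $Q$ p-simulates $Q'$: append to that proof a
step-by-step verification of the computation $Q'(\pi)=\varphi$, as in~\cite{KP}.
Now take $\Bas_Q$.
\end{proof}

\section{Schemata and classical logic}
\label{sec:limits}

The construction used quantifiers inside clauses, and it used a frame with many
worlds. We now bound what can be done without each. Both bounds come from
translating a search into propositional logic.

For a neutral formula $N$, define a propositional formula $N^\dagger$, treating
free variables as atoms. Leave atoms and variables unchanged, and replace
$\supset$ and $\cap$ by $\to$ and $\land$. With $\top=\neg\bot$, put
\[
 (\forall X\,N)^\dagger=
 \begin{cases}
 \psi & \text{if $\forall X\,N$ is $\enc\psi$,}\\
 N^\dagger[\top/X]\land N^\dagger[\bot/X] & \text{if it is not an encoding.}
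 \end{cases}
\]
The encoding is injective, so this is well defined. The translation commutes
with putting atoms for free variables, and $\enc\varphi^\dagger=\varphi$. For a
fixed base $\Bas$, all formulae in a search for $\Bas\opq\enc\varphi$ have
translations with $O(|\varphi|)$ connectives.

\begin{lemma}
\label{lem:qf}
Let $R$ be a closed, quantifier-free neutral formula. If $R\in[P]$, then
$P\opder\enc{R^\dagger}$. If $\enc{R^\dagger}\in[P]$, then $P\opder R$.
\end{lemma}

\begin{proof}
By simultaneous induction on $R$. Atoms and conjunctions are immediate. Let
$R=N\supset a$. For the first claim, the forced steps add
$\enc{N^\dagger}\cap(a\supset c)$ to the program and leave the goal $c$.
Backchain on $a\supset c$ and then on $R$, and apply the second claim to $N$.
For the second, add $N$ to the program and backchain on the instance of
$\enc{R^\dagger}$ at $a$. This leaves $a\supset a$ and $\enc{N^\dagger}$, and the
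first claim applies to $N$.
\end{proof}

Call a base \emph{schematic} if each of its members has the form
$\forall X_1\cdots\forall X_n\,R$, with $n\geq0$ and $R$ quantifier-free. These
bases are the finite sets of atomic rules and rule schemata, of any level.

\begin{theorem}[Schematic bases]
\label{thm:schematic}
If $\Bas$ is schematic and intuitionistic, then the Frege system for \IPL{}
p-simulates search from $\Bas$.
\end{theorem}

\begin{proof}
Let $\forall\vec X\,R\in\Bas$, and let $\vec a$ be distinct fresh atoms. By
Lemma~\ref{lem:qf}, $\Bas$ supports $R[\vec a/\vec X]^\dagger$, which is therefore
a theorem of \IPL. So the translation of each quantifier-free member of $[\Bas]$
is a substitution instance of one of finitely many theorems.

Take a search for $\Bas\opq\enc\varphi$, and rename its eigenatoms to be distinct
and new. Each node has the form $\Bas,\Gamma\opq G$, where $\Gamma$ consists of
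the clauses added by \textsc{Augment}. By induction from the root, $G$ and the
members of $\Gamma$ are built by $\supset$ and $\cap$ from atoms and encodings of
subformulae of $\varphi$. So every \textsc{Generic} step has a goal $\enc\psi$,
where $\psi$ is a subformula $\bot$, $\alpha\to\beta$, or $\alpha\lor\beta$. Let
the substitution $\tau$ send the eigenatom of that step to $\bot$, $\beta$, or
$\alpha\lor\beta$ respectively.

We derive $(\bigwedge\Gamma^\dagger\to G^\dagger)\tau$ for each node from the
corresponding formulae for its children. The cases \textsc{And} and
\textsc{Augment} are immediate. For \textsc{Generic} we need only
\[
 \bot\to\bot,\qquad
 \bigl((\alpha\land(\beta\to\beta))\to\beta\bigr)\to(\alpha\to\beta),
\]
and, for $\psi=\alpha\lor\beta$,
\[
 \bigl(((\alpha\to\psi)\land(\beta\to\psi))\to\psi\bigr)\to\psi.
\]
For \textsc{Fact} and \textsc{Backchain}, a clause from $[\Bas]$ is covered by the
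first paragraph. A clause from $[\Gamma]$ is obtained by taking conjuncts and
instantiating an encoding $\enc\psi$, and the translation of such an instance
follows from $\psi$ by the elimination rule for its main connective. Each node
thus needs only instances of finitely many fixed theorems and rearrangements of
conjunctions. These proofs can be written in polynomial time, and at the root we
obtain $\varphi$.
\end{proof}

Hrube\v{s}~\cite{Hrubes07,Hrubes09} constructed theorems $\theta_n$ of \IPL,
computable in time polynomial in $n$, whose intuitionistic Frege proofs have size
$2^{n^{\Omega(1)}}$.

\begin{corollary}
\label{cor:lower}
From every schematic intuitionistic base, including the empty one, searches for
$\enc{\theta_n}$ have size $2^{n^{\Omega(1)}}$. From some intuitionistic base,
there are searches for $\enc{\theta_n}$ of size polynomial in $n$.
\end{corollary}

\begin{proof}
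The first claim follows from Theorem~\ref{thm:schematic}. For the second, apply
Theorem~\ref{thm:main} to a system that accepts Frege proofs and also accepts a
marked string of length $n$ as a proof of $\theta_n$.
\end{proof}

\begin{remark}
An exponential gain over intuitionistic Frege is also available from the
substitution rule, as Je\v{r}\'abek showed~\cite{Jerabek}. What
Theorem~\ref{thm:main} adds is that the gain of \emph{any} proof system is
available from a base.
\end{remark}

We turn to classical bases, where we again allow arbitrary nesting of
quantifiers. Call a base \emph{Boolean-true} if its members, read as quantified
Boolean formulae, are true under every assignment to their atoms.

\begin{lemma}
\label{lem:boolean}
Every classical base is Boolean-true.
\end{lemma}

\begin{proof}
Let $\Bas$ be classical. We first show that one may argue by cases over any
$P\supseteq\Bas$:
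\begin{equation}
\label{eq:cases}
 \text{if } P,a\opder G \text{ and } P,\enc{\neg a}\opder G,
 \text{ then } P\opder G.
\end{equation}
By Inversion and induction on $G$, we may assume that $G$ is an atom. Then
$P\opder D$ for $D=(a\supset G)\cap(\enc{\neg a}\supset G)$. Inverting
$\Bas\opder\enc{a\lor\neg a}$ gives $\Bas,D\opder G$, and Monotonicity and Cut give
$P\opder G$.

Let $v$ be a Boolean assignment, taking both values, on a finite set $U$ of atoms
that includes those of $\Bas$. Let $P_v$ extend $\Bas$ by $a$ for each true
$a\in U$ and by $\enc{\neg a}$ for each false one. We claim that, for each closed
neutral $N$ with atoms in $U$,
\begin{itemize}
\item if $N$ is true under $v$, then $P_v\opder N$;
\item if $N$ is false under $v$, then $P_v,N\opder c$ for all atoms $c$.
\end{itemize}
The proof is by induction on the size of $N$, for all $U$ and $v$ together. A
true atom is a \textsc{Fact}. If an extension of $P_v$ derives a false atom $a$,
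then it derives any $c$, by backchaining on the instance of $\enc{\neg a}$ at
$c$. This settles false atoms. It also settles a false implication $N'\supset a$,
where we backchain on the implication and use the hypothesis for $N'$. For a true
implication, apply \textsc{Augment}; either $a$ is true or $N'$ is false, and in
both cases $a$ follows. A true conjunction follows by \textsc{And}. A false
conjunction has a false conjunct, and a false universal formula has a false
instance at an atom of $U$. In both cases the hypothesis and Monotonicity
suffice. Finally, let $\forall X\,N'$ be true and $a\notin U$. The hypothesis
applies to $N'[a/X]$ under both extensions of $v$ to $a$. So $P_v\opder N'[a/X]$
by \eqref{eq:cases}, and \textsc{Generic} applies.

Suppose that some member of $\Bas$ is false under some assignment. Adding two
atoms if necessary, we may take it to be a $v$ as above. By the claim, $P_v$
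derives every atom. Let $\lambda$ be the conjunction of the literals over $U$ that
are true under $v$. The forced steps reduce $\Bas\opq\enc{\neg\lambda}$ to an
atomic goal over a program whose elaboration includes $[P_v]$. So $\Bas$ supports
$\neg\lambda$, which is not a tautology. This is a contradiction.
\end{proof}

Let $\Cla$ be the naming base together with Peirce's law for atoms:
\[
  \Cla=\Nam\cup\{\forall X\,\forall Y\,(((X\supset Y)\supset X)\supset X)\}.
\]

\begin{theorem}[Classical bases]
\label{thm:classical}
The system \EF{} p-simulates search from every classical base. The base $\Cla$ is
classical, and search from $\Cla$ is p-equivalent to \EF.
\end{theorem}

\begin{proof}
Let $\Bas$ be classical. We use the theorem that \EF{} p-simulates the classical
Frege system extended by the substitution rule~\cite{KP}. Given a search for
$\Bas\opq\enc\varphi$, we derive $\bigwedge P^\dagger\to G^\dagger$ in the latter
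system for each node $P\opq G$.

Every quantified formula $\forall X\,N$ that arises is either an instance of a
subformula of $\Bas$ or an encoding, and a quantified encoding has one of three
shapes. Hence the formulae
\[
 (\forall X\,N)^\dagger\to N^\dagger[a/X]
 \quad\text{and}\quad
 \bigl(N^\dagger[\top/X]\land N^\dagger[\bot/X]\bigr)\to(\forall X\,N)^\dagger
\]
are substitution instances of finitely many tautologies, which depend only on
$\Bas$. The first accounts for elaboration, and so for \textsc{Fact} and
\textsc{Backchain}. For \textsc{Generic}, substitute $\top$ and $\bot$ in turn for
the eigenatom, which does not occur in $P^\dagger$, and use the second. The cases
\textsc{And} and \textsc{Augment} are immediate. At the root we obtain
$\bigwedge\Bas^\dagger\to\varphi$. The translation preserves Boolean truth
values, so $\bigwedge\Bas^\dagger$ is a fixed tautology by
Lemma~\ref{lem:boolean}. We have obtained a proof of $\varphi$ in polynomial time.

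The base $\Cla$ is Boolean-true, so it supports only tautologies, by the first
paragraph of the proof of Lemma~\ref{lem:sound} applied to a one-point frame. It
remains to show that search from $\Cla$ p-simulates \EF; this also shows that it
supports all tautologies. Each axiom schema $\chi$ of the classical Frege system,
written with distinct atoms, is supported by $\Cla$. For the intuitionistic axioms
this is Theorem~\ref{thm:source}, and for Peirce's law it is Lemma~\ref{lem:qf}.
By Lemma~\ref{lem:naming} we may fix, once and for all, a search for
$\Cla,\Delta_\chi\opq\chi^\flat$.

Given an \EF-proof of $\varphi$, it suffices by Lemma~\ref{lem:naming} to solve
$\Cla,\Delta_\varphi\opq\varphi^\flat$. Go through the proof line by line. At each
line $\eta$, name its new subformulae as in Example~\ref{ex:name}. If the line is
an extension axiom introducing $q$ for $\psi$, name $\psi$ first and put
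$q^\flat=\psi^\flat$. Then store $\eta^\flat$. This requires a search for
$\eta^\flat$, and there is one of bounded size. For an instance of an axiom
$\chi$, apply Renaming to the search fixed above. For modus ponens from $\alpha$
and $\alpha\to\eta$, backchain on
$((\alpha\to\eta)^\flat\cap\alpha^\flat)\supset\eta^\flat$ and use the stored
atoms. For an extension axiom, the clauses in $\Def_\land$ and $\Def_\to$ reduce
the goal to two copies of $\psi^\flat\supset\psi^\flat$. After the last line,
$\varphi^\flat$ is a \textsc{Fact}.
\end{proof}

Gheorghiu~\cite{Operational} observes that classical validity of $\varphi$ can
also be established by an intuitionistic search for $\enc{\neg\neg\varphi}$, by
Glivenko's theorem. Whether classical bases can always match this indirect route
turns out to be a long-standing open question of proof complexity.

\begin{corollary}
The following are equivalent.
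\begin{enumerate}
\item[(i)] For each intuitionistic base $\Bas$ there is a classical base $\BasC$
 such that searches for $\Bas\opq\enc{\neg\neg\varphi}$ can be converted in
 polynomial time into searches for $\BasC\opq\enc\varphi$.
\item[(ii)] \EF{} p-simulates every proof system for classical propositional
 logic.
\end{enumerate}
\end{corollary}

\begin{proof}
By Glivenko's theorem, the searches for $\Bas\opq\enc{\neg\neg\varphi}$ form a
proof system for the tautologies $\varphi$. So (ii) gives (i) with $\BasC=\Cla$.
Conversely, let $Q$ be a proof system for the tautologies. Extend the Frege
system for \IPL{} by accepting a $Q$-proof of $\varphi$ as a proof of
$\neg\neg\varphi$. Applying Theorem~\ref{thm:main} to this system, then (i), and
then Theorem~\ref{thm:classical} converts $Q$-proofs into \EF-proofs.
\end{proof}

Two questions remain. Theorem~\ref{thm:main} gives a simulation in one
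direction, and search from $\Bas_Q$ may be stronger than $Q$. We do not know
which proof systems are p-equivalent to search from a base. Also, the nesting
of quantifiers in $\Bas_Q$ comes from Lemma~\ref{lem:coding} and has not been
optimised. Corollary~\ref{cor:lower} shows that some nesting is necessary, and we
do not know how little suffices.

\end{document}
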